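# Densest Subgraph and Decomposition in Quadratically Fewer Parallel Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the densest subgraph problem (DSG) and its local decomposition version (DSG-LD) in an undirected graph with $n$ vertices, $m$ edges and maximum degree $\Delta(G)$. Harb, Quanrud and Chekuri [1] showed that $O(\sqrt{m\Delta(G)}/\epsilon)$ parallelizable iterations, each with $O(m)$ work, give a load vector within Euclidean distance $\epsilon$ of the dense decomposition vector.

We reduce this bound to its square root, up to a subpolynomial factor. Our randomized algorithm reaches the same guarantee in $n^{o(1)}(m\lambda^*)^{1/4}/\sqrt{\epsilon}$ parallel rounds of $O(m)$ work, where $\lambda^*\le\Delta(G)/2$ is the maximum density. More generally, in $n^{o(1)}/\sqrt\epsilon$ rounds it finds the density of every vertex within a factor $1\pm\epsilon$, a $(1-\epsilon)$-approximate densest subgraph, and a $(1-\epsilon)$-approximate dense decomposition. The algorithm smooths the projection onto the feasible box and takes regularized Newton steps, which it computes from undirected flows.

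## 1. Introduction

Given a graph $G=(V,E)$, DSG asks for a nonempty set $S$ of largest density $|E(S)|/|S|$, where $E(S)$ consists of the edges inside $S$. The problem can be solved by maximum flow [2] or by linear programming [3]. Its sequential complexity is now well understood. Exact flows take almost-linear time [4], a recent preprint lowers this to near-linear time [5], and there is a linear-time approximation scheme [6]. These results do not give low parallel depth.

Iterative methods process all edges simultaneously, so their parallel running time is governed by the number of iterations. For a $(1-\epsilon)$-approximation to DSG, Bahmani, Goel and Munagala [7] use $O(\log n/\epsilon^2)$ iterations. Boob, Sawlani and Wang [8] approximate the optimum value in $\tilde O(\Delta(G)/\epsilon)$ iterations, and Nguyen and Ene [9] find the subgraph in $O(\log m/\epsilon)$. Distributed algorithms that communicate only along edges need $\Omega(1/\epsilon)$ rounds [10].

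**Dense subgraph decomposition.** Every graph splits into layers of decreasing density [11, 12]. DSG-LD asks for these layers, or for the vector $b^*=(\lambda_v)_{v\in V}$ recording the density of the layer of each vertex. Danisch, Chan and Sozio [13] approximate $b^*$ by applying Frank-Wolfe to a quadratic program. Harb, Quanrud and Chekuri [1, Theorem 5.5] apply FISTA to that program and obtain $\|b-b^*\|_2\le\epsilon$ in $O(\sqrt{m\Delta(G)}/\epsilon)$ iterations. Later work gave a sequential coordinate method with running time $O(mn\log(n/\epsilon))$ [9], and distributed algorithms that find each $\lambda_v$ within a factor $1+\epsilon$ in $\mathrm{poly}(\log n,1/\epsilon)$ rounds [14]. At very high accuracy one can use the interior point method of Lee and Sidford [15]. Combined with bisection on the density, it gives the exact decomposition in $\tilde O(\sqrt n)$ parallel iterations.

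Our aim is to lower the dependence on the relative accuracy from $1/\epsilon$ to $1/\sqrt\epsilon$, for all vertices at once. Table 1 in the appendix compares the bounds.

**Parallel rounds.** An algorithm takes $T$ *rounds* if it has depth $O(T)$ and work $O(mT)$. It can then be scheduled as $O(T)$ steps of $m$ processors. One FISTA iteration takes $O(\log n)$ rounds. We count operations on real numbers, including exponentials and roots. Randomized guarantees hold with high probability.

*Notation:* $G$ is simple and has no isolated vertices. For an oriented edge $e=(u,v)$, put $\nabla_e\phi=\phi_u-\phi_v$. The net outflow of a flow $f$ at $v$ is $\operatorname{div}f(v)$, and $f$ *routes* $g$ if $\operatorname{div}f=g$. Its cost under lengths $\ell$ is $\ell(f)=\sum_e\ell_e|f_e|$. A positive number is *moderate* if it lies between $n^{-O(1)}$ and $n^{O(1)}$.

## 2. Technical Contributions

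**A square-root iteration bound:** We compute a fractional orientation whose loads satisfy $|b_v-\lambda_v|\le\epsilon\lambda_v$ for every $v$ in $n^{o(1)}/\sqrt\epsilon$ rounds (Theorem 5.3). Euclidean error $\epsilon$ then takes $n^{o(1)}(m\lambda^*)^{1/4}/\sqrt\epsilon$ rounds (Corollary 5.4). For example, constant Euclidean error on a graph of bounded arboricity takes $n^{1/4+o(1)}$ rounds, whereas the bounds from [1] and [15] are at least $\sqrt n$.

**Smoothed projections:** We round off each corner of the complementary slackness relation inside a square of side $\sigma$. The resulting system can be solved to high precision in $n^{o(1)}/\sigma$ rounds, while the error that the rounding causes at each vertex is governed by $\sigma^2$. This is the source of the square root.

**Parallel nonlinear networks:** Each Newton step is a nonlinear electrical flow problem. We solve such problems to high precision in $n^{o(1)}$ rounds, using the approximate undirected flow algorithms of [16, 17, 18] as black boxes.

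**Rounding:** One sort and one convex hull turn the solution into a $(1-\epsilon)$-approximate dense decomposition (Theorem 5.8). For DSG, this improves polynomially on both $\tilde O(1/\epsilon)$ and $\tilde O(\sqrt n)$ rounds whenever $n^{-1+c}\le\epsilon\le n^{-c}$ for a constant $c>0$.

Proofs are in the appendix. Section 5.3 describes the earlier techniques that we use.

## 3. Densest Subgraph Decomposition and Orientations

The *marginal density* of a nonempty set $S$ over a disjoint set $U$ is $(|E(S\cup U)|-|E(U)|)/|S|$. The dense decomposition repeatedly takes the maximal set of largest marginal density over the vertices already taken. For $v$ in that set, $\lambda_v$ is this marginal density. Thus $\lambda^*=\max_v\lambda_v$.

A *fractional orientation* divides each edge $\{u,v\}$ into shares $x_{uv},x_{vu}\ge0$ with sum 1. The *load* of $u$ is $b_u=\sum_vx_{uv}$. Consider the program

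$$\min\Big\{\sum_v b_v^2:\ x\text{ is a fractional orientation}\Big\}.\tag{3.1}$$

Every optimal solution has loads $b_v=\lambda_v$ ([11, 13]; see [1, Theorem 4.2]). Fix one, $x^*$. Moving a small share to an endpoint of smaller load would improve the objective, so

$$x^*_{uv}>0\ \Longrightarrow\ \lambda_u\le\lambda_v.\tag{3.2}$$

We also have $\sum_v\lambda_v=m$ and $\frac12\le\lambda_v\le\deg(v)$.

The decomposition and $x^*$ can be found in $O(n^5)$ sequential time by maximum flows [12]. This is within our budget when $n$ is bounded or the relative accuracy $\epsilon$ is below $n^{-10}$. We therefore assume that $n$ is sufficiently large and that $\epsilon\ge n^{-10}$.

We start from estimates given by parallel peeling, as analyzed by Chan, Sozio and Sun [19].

**Lemma 3.1.** *In $\operatorname{polylog}n$ rounds one can compute numbers $\hat\lambda_v$ with $\lambda_v/4\le\hat\lambda_v\le4\lambda_v$ for all $v$.*

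## 4. A Relaxed Optimality System for the QP

The algorithm runs in phases. A phase receives estimates with $|\ln(\hat\lambda_v/\lambda_v)|\le\gamma$, where $\Omega(n^{-10})\le\gamma\le\ln4$, and halves $\gamma$.

Let $I_v=[e^{-2\gamma}\hat\lambda_v,\,e^{2\gamma}\hat\lambda_v]$, with midpoint $\bar y_v$ and half-length $R_v$. If the intervals at the two ends of an edge are disjoint, we give the whole edge to the end with the lower interval. By (3.2), $x^*$ does the same. The other edges are *open*, and we orient them arbitrarily.

We use one variable $z_i$ for each vertex and each open edge $e=(u,v)$, and set

$$y_v=\bar y_v+R_vz_v,\qquad x_{uv}=\frac{1-z_e}2,\qquad x_{vu}=\frac{1+z_e}2.$$

Let $b$ denote the loads of $x$. Define an affine map $A$ and moderate weights $w$ by

$$\begin{aligned}A_e(z)&=-\tfrac12(y_u-y_v),& w_e&=2(R_u+R_v),\\ A_v(z)&=R_v(y_v-b_v),& w_v&=100R_v\deg(v).\end{aligned}$$

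The pair $x=x^*$, $y=b^*$ satisfies $A_i(z)+w_i\nu_i=0$ for multipliers $\nu_i$ that have the sign of $z_i$ and vanish unless $|z_i|=1$. We relax this condition near the corners $(z_i,\nu_i)=(\pm1,0)$.

Let $\tau=n^{-12}$ and $0<\sigma<1$. Call $(z,\nu)$ a *$\sigma$-solution* if every coordinate satisfies

$$|z_i|\le1,\qquad z_i\nu_i\ge0,\qquad|A_i(z)+w_i\nu_i|\le\tau w_i,$$

$$\nu_i\neq0\Rightarrow|z_i|\ge1-\sigma,\qquad\quad|\nu_i|>\sigma\Rightarrow|z_i|=1.$$

The next theorem shows that $\sigma$ can be nearly as large as $\sqrt\gamma$.

**Theorem 4.1.** *Let $\kappa=8\ln(200m/\gamma)$ and $\sigma=c_0\sqrt\gamma/\kappa$, where $c_0>0$ is a sufficiently small absolute constant. Every $\sigma$-solution has the following properties.*

1. *For each edge and each order $u,v$ of its ends, $x_{uv}\big((y_u/y_v)^{\kappa/\gamma}-1\big)\le\gamma/32$.*
2. *For each vertex, $|\ln(y_v/\lambda_v)|\le\gamma/4$ and $|\ln(b_v/y_v)|\le\gamma/4$.*

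The loads $b_v$ can therefore serve as the estimates for the next phase. To find a $\sigma$-solution we need three properties of $A$.

**Lemma 4.2.** *Let $M$ be the linear part of $A$. Then (i) $\langle s,Ms\rangle\ge0$ for all $s$; (ii) $\sum_j|M_{ij}|=\sum_j|M_{ji}|\le w_i$; and (iii) $|A_i(z)|\le w_i$ whenever $\|z\|_\infty\le2$.*

Both statements are proved in Appendix A.1.

## 5. Solving the Quadratic Program using smoothed projections, and rounding

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. In our coordinates, this is the proximal map of [1]. The pairs $(z,\nu)$ that satisfy exact complementary slackness are those of the form $(\operatorname{clip}(\pi),\pi-\operatorname{clip}(\pi))$.

Put $\xi=n^{-14}$ and $\delta=\sigma/(2\ln(1/\xi))$. Let $X$ be a random variable with density $\frac12e^{-|t|}$. We replace $\operatorname{clip}$ by the odd function

$$Z(\pi)=(1-2\xi)\,\mathbb E[\operatorname{clip}(\pi+\delta X)]+\xi\pi .$$

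It can be evaluated from the identity

$$\mathbb E[\operatorname{clip}(\pi+\delta X)]=\operatorname{clip}(\pi)+\tfrac\delta2\big(e^{-|\pi+1|/\delta}-e^{-|\pi-1|/\delta}\big).\tag{5.1}$$

**Lemma 5.1.** *Let $a=Z'(\pi)$. Then $\xi\le a\le1-\xi$, and for $|t|\le\delta/2$,*
$$|Z(\pi+t)-Z(\pi)-at|\le2a(1-a)t^2/\delta.$$

An ordinary Newton step may move a few coordinates beyond the range of this lemma. We prevent this by penalizing large moves. Set

$$q=1+\lceil(\log\log n)^{1/4}\rceil,\quad Q=\frac{20\|w\|_1}{\delta\xi\min_iw_i},\quad\rho=\frac\delta{20}Q^{-1/(q-1)},\quad\theta=\frac\rho{20},$$

$$h(t)=t\cdot\min\big\{Q,\ \max\{1,|t/\rho|^{q-1}\}\big\}.$$

For moderate $\sigma$ we have $Q=n^{O(1)}$, and hence $1/\theta=n^{o(1)}/\sigma$. Let $\iota\le\theta$ be a sufficiently small moderate number.

**Algorithm 1** Smoothed projection method

> Start from $\pi=0$ and repeat the following $O(\theta^{-1}\log n)$ times.
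>
> 1. For each $i$, set $z_i=Z(\pi_i)$, $\nu_i=\pi_i-z_i$, $a_i=Z'(\pi_i)$ and $k_i=(1-a_i)/a_i$. Compute the residuals $r_i=A_i(z)+w_i\nu_i$.
> 2. Find $s$ such that, for each $i$,
> $$(Ms)_i+w_ik_ih(s_i)=-\theta r_i+\mathrm{err}_i,\qquad|\mathrm{err}_i|\le\iota w_i.\tag{5.2}$$
> 3. For each $i$, replace $\pi_i$ by $\pi_i+s_i/a_i$.

We measure progress by $\Phi=3\|r\|_1+\langle r,z\rangle$, the variational-inequality gap over the cube of radius 3. The change of $z$ in its second term pays for all the nonlinear errors of a step. As a result, $\Phi$ contracts by a factor $1-\theta$ per step, up to a negligible additive term.

**Lemma 5.2.** *For moderate $\sigma<1$, Algorithm 1 followed by a coordinatewise rounding computes a $\sigma$-solution in $n^{o(1)}/\sigma$ rounds.*

Running the phases in turn gives the main result.

**Theorem 5.3.** *For every $\epsilon\in(0,1)$, a fractional orientation with $|b_v-\lambda_v|\le\epsilon\lambda_v$ for all $v\in V$ can be computed with high probability in depth $n^{o(1)}/\sqrt\epsilon$ and work $m^{1+o(1)}/\sqrt\epsilon$.*

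**Corollary 5.4.** *For every $\epsilon\in(0,1)$, a fractional orientation with $\|b-b^*\|_2\le\epsilon$ can be computed with high probability in $n^{o(1)}(m\lambda^*)^{1/4}/\sqrt\epsilon$ rounds.*

The proofs are in Appendix A.2.

### 5.1. Computing a step by undirected flows

Call $F:\mathbb R\to\mathbb R$ *admissible* if it is odd, continuous and piecewise smooth, can be evaluated and integrated in $O(1)$ operations, and satisfies almost everywhere

$$n^{-O(1)}\le F'(t)\le n^{O(1)},\qquad 1/q\le tF'(t)/F(t)\le q.$$

Equation (5.2) is an instance of the following problem.

**Theorem 5.5.** *Consider a connected graph with $n+1$ vertices, $O(m)$ oriented edges, and an admissible function $F_e$ on each edge. Let the offsets $o_e$ and demands $d_v$ have absolute value $n^{O(1)}$, with $\sum_vd_v=0$. For any moderate tolerance, in $n^{o(1)}$ rounds one can find $\phi$ such that the flow $f_e=F_e(\nabla_e\phi+o_e)$ has $\|\operatorname{div}f-d\|_1$ below that tolerance.*

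The proof, in Appendix A.3, uses two published results in the forms below. Both concern connected undirected multigraphs with between $n$ and $\tilde O(m)$ edges and with moderate lengths and capacities.

**Theorem 5.6** (Haeupler, Jiang, Long, Saranurak and Wang [16]). *Given a source, a sink and numbers $U,B$, suppose that some flow respecting the capacities has value $U$ and cost at most $B$. Then a flow respecting the capacities, with value at least $(1-1/\log n)U$ and cost at most $2B$, can be found in $m^{1+o(1)}$ work and $n^{o(1)}$ depth.*

**Theorem 5.7** (Li [17]; Rozhoň, Grunau, Haeupler, Zuzic and Li [18]). *Given lengths $\ell$ and a demand $g$ with sum zero, one can find $\psi$ with $|\nabla_e\psi|\le\ell_e$ for all $e$ and $\langle g,\psi\rangle\ge\frac12\min\{\ell(f):f\text{ routes }g\}$, in $\tilde O(m)$ work and $\operatorname{polylog}n$ depth.*

### 5.2. A $(1-\epsilon)$-approximate dense decomposition

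After the last phase, sort the vertices by non-increasing $y_v$. Plot the number of edges in each prefix against its size, and take the upper concave hull, as in the isotonic regression step of [13]. The corners of the hull cut the order into blocks $T_1,\dots,T_p$.

**Theorem 5.8.** *Within the bounds of Theorem 5.3, this procedure gives a partition in which the marginal density of $T_j$ over $T_1\cup\dots\cup T_{j-1}$ is at least $(1-\epsilon)\lambda_v$ for every $v\in T_j\cup\dots\cup T_p$. In particular, $T_1$ has density at least $(1-\epsilon)\lambda^*$.*

The proof is in Appendix A.4. Relative accuracy $\Theta(\epsilon/\lambda^*)$ yields the additive $\epsilon$-approximate decomposition of [1, Section 5.2] in $n^{o(1)}\sqrt{\lambda^*/\epsilon}$ rounds. The bound in [1] is $O(\sqrt{mn\Delta(G)}/\epsilon)$ iterations followed by fractional peeling.

### 5.3. Smoothed projections vs interior point methods

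The closest earlier technique comes from interior point methods for unit-capacity flow. Building on Mądry [20], Kathuria, Liu and Sidford [21] and Axiotis, Mądry and Vladu [22] add a high-power penalty to the Newton step. Our function $h$ uses their idea. In [21], about $m^{1/3}$ steps bring the flow value within about $m^{1/3}$ of optimal, which is already a square-root tradeoff for an error summed over the whole graph.

Those methods perturb the barrier weights as they run and bound the total perturbation. Such a bound allows the error to concentrate on a small subgraph, which in our setting could be the densest one. Algorithm 1 converges geometrically for a fixed smoothed system. The remaining error is controlled on every edge, and Theorem 4.1 turns this into a bound at every vertex.

Smoothing a projection by convolution is due to Chen and Mangasarian [23]. The proof of Theorem 5.5 combines iterative refinement [24, 25], the shifted functions of Diening and Ettwein [26], multiplicative length updates in the manner of Garg and Könemann [27], and Sherman's rerouting of residual demands [28].

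**Conclusion.** Up to a factor $n^{o(1)}$, the dense decomposition can be approximated in the square root of the number of iterations in the FISTA bound. The improvement concerns parallel depth and does not lower the sequential running time. For relative accuracy below $1/n$, the method of [15] remains at least as fast. The subpolynomial factor is large, so first-order methods remain preferable at low accuracy, and we have not run experiments. Replacing this factor by $\operatorname{polylog}n$ is open.

## References

[1] E. Harb, K. Quanrud, C. Chekuri. Faster and scalable algorithms for densest subgraph and decomposition. NeurIPS 2022.

[2] A. V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.

[3] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. APPROX 2000.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

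[5] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.

[6] E. Grigorescu, M. Taziki. A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094, 2026.

[7] B. Bahmani, A. Goel, K. Munagala. Efficient primal-dual graph algorithms for MapReduce. WAW 2014.

[8] D. Boob, S. Sawlani, D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. NeurIPS 2019.

[9] T. D. Nguyen, A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. ICML 2024.

[10] H.-H. Su, H. T. Vu. Distributed dense subgraph detection and low outdegree orientation. DISC 2020.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res., 1980.

[12] N. Tatti. Density-friendly graph decomposition. ACM TKDD, 2019.

[13] M. Danisch, T.-H. H. Chan, M. Sozio. Large scale density-friendly graph decomposition via convex programming. WWW 2017.

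[14] A. B. Christiansen, I. van der Hoog, E. Rotenberg. Local density and its distributed approximation. arXiv:2411.12694, 2024.

[15] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS 2014.

[16] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. FOCS 2025.

[17] J. Li. Faster parallel algorithm for approximate shortest path. STOC 2020.

[18] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected $(1+\epsilon)$-shortest paths via minor-aggregates. STOC 2022.

[19] T.-H. H. Chan, M. Sozio, B. Sun. Distributed approximate $k$-core decomposition and min-max edge orientation: breaking the diameter barrier. IPDPS 2019.

[20] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. FOCS 2013.

[21] T. Kathuria, Y. P. Liu, A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. FOCS 2020.

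[22] K. Axiotis, A. Mądry, A. Vladu. Circulation control for faster minimum cost flow in unit-capacity graphs. FOCS 2020.

[23] C. Chen, O. L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl., 1996.

[24] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA 2019.

[25] R. Kyng, R. Peng, S. Sachdeva, D. Wang. Flows in almost linear time via adaptive preconditioning. STOC 2019.

[26] L. Diening, F. Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. Forum Math., 2008.

[27] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.

[28] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA 2017.

# Appendix

| Guarantee | Earlier bound | This paper |
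|---|---|---|
| Euclidean error $\epsilon$ | $\sqrt{m\Delta(G)}/\epsilon$ [1] | $n^{o(1)}(m\lambda^*)^{1/4}/\sqrt\epsilon$ |
| Every $\lambda_v$ within a factor $1\pm\epsilon$ | $\mathrm{poly}(1/\epsilon)$, distributed [14] | $n^{o(1)}/\sqrt\epsilon$ |
| $(1-\epsilon)$-approximate DSG | $1/\epsilon$ [9] | $n^{o(1)}/\sqrt\epsilon$ |
| Additive $\epsilon$-approximate decomposition | $\sqrt{mn\Delta(G)}/\epsilon$ [1] | $n^{o(1)}\sqrt{\lambda^*/\epsilon}$ |

Table 1: Numbers of iterations or rounds, with polylogarithmic factors omitted. Each problem can also be solved in $\tilde O(\sqrt n)$ rounds using [15].

### A.1. Proofs for Sections 3 and 4

*Proof of* Lemma 3.1. For each power of two $d\in[\frac12,n]$, let $W_0=V$, and let $W_{t+1}$ consist of the vertices of degree at least $d$ in $G[W_t]$. Stop after $\lfloor\log_2n\rfloor+1$ steps. Let $\hat\lambda_v$ be the largest $d$ for which $v$ survives.

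Suppose $d\le\lambda_v$. By (3.2), the set $\{u:\lambda_u\ge\lambda_v\}$ induces a graph of minimum degree at least $\lambda_v$, so $v$ survives.

Suppose $d\ge4\lambda_v$, and let $U=\{u:\lambda_u\le\lambda_v\}$. By (3.2), $x^*$ gives every edge of $G[W_t]$ that meets $U$ entirely to $W_t\cap U$. Hence $d\,|W_{t+1}\cap U|\le2\lambda_v|W_t\cap U|$. The size of $W_t\cap U$ at least halves in each step, so $v$ does not survive. ∎

*Proof of* Lemma 4.2. The nonzero entries of $M$ are $M_{vv}=R_v^2$ and, for open $e=(u,v)$,
$$M_{ue}=-M_{eu}=R_u/2,\qquad M_{ev}=-M_{ve}=R_v/2.$$
Thus $M$ is a skew-symmetric matrix plus a nonnegative diagonal matrix, which gives (i). Since $R_v\le8\hat\lambda_v\le32\deg(v)$, (ii) follows.

Let $\|z\|_\infty\le2$. The intervals at the ends of an open edge intersect, so $|y_u-y_v|\le3(R_u+R_v)$. Also $|y_v|\le24\hat\lambda_v\le96\deg(v)$ and $|b_v|\le\frac32\deg(v)$. This gives (iii). ∎

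*Proof of* Theorem 4.1. (1): We may assume that $x_{uv}>0$ and that $t=\gamma^{-1}\ln(y_u/y_v)>0$. The edge is then open. Reversing its orientation negates both $z_e$ and $\nu_e$, so we may take $e=(u,v)$.

We have $w_e=O(\gamma y_u)$. Since $y_u/y_v\le e^{8\gamma}=O(1)$, we also have $y_u-y_v=\Omega(\gamma ty_u)$. The equation of $e$ gives $y_u-y_v\le2w_e(\nu_e+\tau)$. Therefore $t\le C(\nu_e+\tau)$ for an absolute constant $C$.

Since $x_{uv}>0$, we have $z_e<1$ and hence $\nu_e\le\sigma$. Using $\tau\le\sigma^2$, we get $t\le2C\sigma$. If $\nu_e>0$, then $x_{uv}\le\sigma/2$. If $\nu_e\le0$, then $t\le C\sigma^2$. In both cases $x_{uv}t\le C\sigma^2$. For small $c_0$ we have $\kappa t\le1$, and so
$$x_{uv}(e^{\kappa t}-1)\le2C\kappa\sigma^2\le\gamma/32.$$

(2): Put $D_v=\ln(y_v/\lambda_v)$. The equation of $v$ gives
$$|y_v-b_v+100\deg(v)\nu_v|\le100\tau n=o(\gamma).\tag{A.1}$$
If $\nu_v>0$, then $y_v$ is within $\sigma R_v$ of the top of $I_v$, so $D_v\ge\gamma-O(\sigma\gamma)\ge\gamma/2$. In the same way, $\nu_v<0$ implies $D_v\le-\gamma/2$.

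Fix a sign $\chi\in\{-1,1\}$ and let $\omega_v=\exp(\chi\kappa D_v/\gamma)$. Name the ends of each edge so that $D_u\ge D_v$. Then
$$\chi\sum_v\omega_v(b_v-\lambda_v)=\sum_{\{u,v\}\in E}(x_{uv}-x^*_{uv})\,|\omega_u-\omega_v|.$$
A term on the right can be positive only if $x^*_{vu}>0$. In that case (3.2) gives $\lambda_v\le\lambda_u$, so $D_u-D_v\le\ln(y_u/y_v)$. By part (1), the term is at most $\frac\gamma{32}\min(\omega_u,\omega_v)$. We bound this minimum by $x^*_{uv}\omega_u+x^*_{vu}\omega_v$ and sum over the edges to obtain
$$\sum_v\omega_v\Big(\chi(b_v-\lambda_v)-\frac{\gamma\lambda_v}{32}\Big)\le0.\tag{A.2}$$

If $\chi D_v\ge\gamma/8$, then $\chi\nu_v\ge0$, and (A.1) gives
$$\chi(b_v-\lambda_v)\ge(1-e^{-\gamma/8})\lambda_v-o(\gamma)\ge\gamma\lambda_v/16.$$
Such a vertex contributes at least $\omega_v\gamma/64$ to (A.2). The other vertices have $\omega_v\le e^{\kappa/8}$, and together they contribute at least $-3me^{\kappa/8}$.

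If some vertex had $\chi D_v>\gamma/4$, the left side of (A.2) would be at least $e^{\kappa/4}\gamma/64-3me^{\kappa/8}$. This is positive by the choice of $\kappa$, a contradiction. Hence $|D_v|\le\gamma/4$ for all $v$. This forces $\nu_v=0$, and (A.1) then gives $|\ln(b_v/y_v)|\le\gamma/4$. ∎

### A.2. Analysis of the smoothed projection method

*Proof of* Lemma 5.1. We have
$$Z'(\pi)=\xi+(1-2\xi)\Pr[|\pi+\delta X|\le1],$$
$$1-Z'(\pi)=\xi+(1-2\xi)\Pr[|\pi+\delta X|>1].$$
This gives the bounds on $a$. Shifting $\pi$ by $t$ changes the density of $\pi+\delta X$ by a factor of at most $e^{|t|/\delta}$ at every point. The same is therefore true of $Z'$ and of $1-Z'$. For $|t|\le\delta/2$ it follows that
$$|Z'(\pi+t)-a|\le\min(a,1-a)(e^{|t|/\delta}-1)\le4a(1-a)|t|/\delta.$$
Integrating proves the lemma. ∎

*Proof of* Lemma 5.2. Let $P=\delta/(10\theta)=40Q^{1/(q-1)}$. Then $40\le P\le n$ and $\theta\le\delta/400$.

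*Step 1: the moves are small.* We show by induction that $\|\pi\|_\infty\le P$. If this holds, then $|z_i|\le1+\xi P\le2$ and $|\nu_i|\le P$. Lemma 4.2(iii) gives
$$\theta|r_i|\le\theta(1+P)w_i\le\delta w_i/8.\tag{A.3}$$
Define $\mathcal E=\sum_iw_ik_is_ih(s_i)$, which is a sum of nonnegative terms. Take the inner product of (5.2) with $s$ and apply Lemma 4.2(i):
$$\mathcal E\le\langle-\theta r+\mathrm{err},\,s\rangle\le\|w\|_1\|s\|_\infty.\tag{A.4}$$
Keep only the coordinate with the largest $|s_i|$. Since $k_i\ge\xi$,
$$h(\|s\|_\infty)\le\frac{\|w\|_1}{\xi\min_iw_i}=h(\delta/20).$$
Hence $\|s\|_\infty\le\delta/20$, and Lemma 4.2(ii) gives $|(Ms)_i|\le\delta w_i/20$. By (5.2),
$$|k_is_i|\le|k_ih(s_i)|\le\delta/20+\delta/8+\iota.$$
The move $s_i/a_i=s_i+k_is_i$ therefore has absolute value at most $\delta/2$.

If $\pi_i\ge P-1$, then $\nu_i\ge P-3$ and $r_i\ge(P-4)w_i$. Consequently
$$k_ih(s_i)\le\delta/20-\theta(P-4)+\iota\le-\delta/20+5\theta<0,$$
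and $\pi_i$ decreases. The case $\pi_i\le1-P$ is symmetric. This completes the induction.

*Step 2: the potential contracts.* A superscript $+$ denotes a value after the step. Write $z^+=z+s+\zeta$, so that $\nu_i^+=\nu_i+k_is_i-\zeta_i$. Lemma 5.1 gives $|\zeta_i|\le2k_is_i^2/\delta$, and hence
$$\sum_iw_i|\zeta_i|\le2\mathcal E/\delta.\tag{A.5}$$
By (5.2), $r^+=(1-\theta)r+\tilde r$, where
$$\tilde r_i=w_ik_i\big(s_i-h(s_i)\big)+(M\zeta)_i-w_i\zeta_i+\mathrm{err}_i.$$
The difference $t-h(t)$ vanishes for $|t|\le\rho$, and its absolute value is always at most $|h(t)|$. Thus $|t-h(t)|\le th(t)/\rho$. With Lemma 4.2(ii) and (A.5), this gives
$$\|\tilde r\|_1\le\frac{\mathcal E}\rho+\frac{4\mathcal E}\delta+\iota\|w\|_1\le\frac{\mathcal E}{10\theta}+\iota\|w\|_1.$$

Next, (A.4) gives $\langle r,s\rangle\le(-\mathcal E+\iota\|w\|_1)/\theta$, while (A.3) and (A.5) give $\langle r,\zeta\rangle\le\mathcal E/(4\theta)$. Since $\|z^+\|_\infty\le2$,
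$$\begin{aligned}\Phi^+&\le(1-\theta)\big(\Phi+\langle r,s+\zeta\rangle\big)+5\|\tilde r\|_1\\&\le(1-\theta)\Phi-(1-\theta)\frac{3\mathcal E}{4\theta}+\frac{\mathcal E}{2\theta}+\frac{6\iota\|w\|_1}\theta\\&\le(1-\theta)\Phi+\frac{6\iota\|w\|_1}\theta.\end{aligned}$$
We always have $\|r\|_1\le\Phi$, and initially $\Phi\le3\|w\|_1$. After $O(\theta^{-1}\log n)$ steps, $\|r\|_1\le7\iota\|w\|_1/\theta^2$. We choose $\iota$ so that this is at most $\xi\min_iw_i$.

*Step 3: rounding.* Let $d_i$ be the distance from $\pi_i$ to $\{-1,1\}$. Define
$$\hat z_i=\begin{cases}\operatorname{clip}(\pi_i)&\text{if }d_i>\sigma/2,\\ \operatorname{clip}(\pi_i)-\operatorname{sign}(\pi_i)\frac\delta2e^{-d_i/\delta}&\text{otherwise,}\end{cases}\qquad\hat\nu_i=\pi_i-\hat z_i.$$
In the first case complementary slackness holds exactly. In the second, $\hat z_i$ and $\hat\nu_i$ have the same sign, $1-\sigma\le|\hat z_i|\le1$, and $|\hat\nu_i|\le\sigma$.

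Each exponential of (5.1) that we dropped is at most $e^{-\sigma/(2\delta)}=\xi$. Hence $z_i$ and $\nu_i$ change by $O(\xi n)$. The new residual in coordinate $i$ is $O(\xi n)w_i\le\tau w_i$, so $(\hat z,\hat\nu)$ is a $\sigma$-solution.

*Step 4: solving (5.2).* Put $\phi_v=R_vs_v$. The equation of an open edge $e$ holds exactly when
$$s_e=h^{-1}\Big(\frac{\nabla_e\phi-2\theta r_e}{2w_ek_e}\Big).$$
Regard these values as a flow on the open edges. Without its error term, the equation of a vertex $v$ becomes
$$\operatorname{div}s(v)+\Big[2\phi_v+\frac{2w_vk_v}{R_v}\,h\Big(\frac{\phi_v}{R_v}\Big)\Big]=-\frac{2\theta r_v}{R_v}.$$
Add a ground vertex of potential zero, and regard the bracket as the flow on an edge from $v$ to the ground. Give the ground the demand that makes the total zero.

Almost everywhere, $th'(t)/h(t)\in\{1,q\}$ and $1\le h'(t)\le qQ$. Hence $h$ and $h^{-1}$ are admissible, and so are their moderate rescalings and sums. Theorem 5.5 therefore solves (5.2) in $n^{o(1)}$ rounds. The total is $n^{o(1)}/\theta=n^{o(1)}/\sigma$ rounds. ∎

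*Proof of* Theorem 5.3 *and* Corollary 5.4. Start from Lemma 3.1 with $\gamma=\ln4$. By Lemma 5.2 and Theorem 4.1, a phase takes $n^{o(1)}/\sqrt\gamma$ rounds and returns an orientation with $|\ln(b_v/\lambda_v)|\le\gamma/2$. Set $\hat\lambda=b$, halve $\gamma$, and repeat. Stop after the first phase in which $\gamma$ is below a small constant multiple of $\epsilon$. The costs form a geometric series with sum $n^{o(1)}/\sqrt\epsilon$. There are polynomially many randomized calls, so all succeed with high probability.

For the corollary, $\|b^*\|_2^2\le\lambda^*\sum_v\lambda_v=m\lambda^*$. Lemma 3.1 estimates $\lambda^*$ within a constant factor, so we can apply the theorem with relative accuracy $\Theta(\epsilon/\sqrt{m\lambda^*})$. ∎

### A.3. Proof of Theorem 5.5

In the next two lemmas the graph is as in Theorem 5.6 and has $n+1$ vertices. The capacities $c$, lengths $\ell$ and budget $B$ are moderate. The demand $g$ has sum zero and $\|g\|_1\le n^{O(1)}$. We first extend Theorem 5.6 to general demands.

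**Lemma A.1.** *There is an integer $\alpha=2^{O(\log n/\log\log n)}$ with the following property. If $g$ can be routed with $|f|\le c$ and $\ell(f)\le B$, then in $n^{o(1)}$ rounds one can route it with $|f|\le\alpha c$ and $\ell(f)\le\alpha B$.*

*Proof.* Let $g_0=g$, and let $\varsigma$ be a sufficiently small moderate number. We maintain that $g_i$ can be routed within capacities $5^ic$ and at cost at most $5^iB$.

Join a new source to the vertices with $g_i(v)>0$, and a new sink to those with $g_i(v)<0$. Give these edges capacity $|g_i(v)|+\varsigma$ and length $\varsigma$, and give the old edges capacities $5^ic$. This network has a flow of value $\|g_i\|_1/2$ and cost at most $2\cdot5^iB$.

Apply Theorem 5.6, and let $f_i$ be the restriction of its output to the old edges. Then $|f_i|\le5^ic$ and $\ell(f_i)\le4\cdot5^iB$. Put $g_{i+1}=g_i-\operatorname{div}f_i$. Subtracting $f_i$ from a routing of $g_i$ shows that the invariant is preserved. The bound on the flow value gives
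$$\|g_{i+1}\|_1\le\|g_i\|_1/\log n+2\varsigma(n+1).$$
After $O(\log n/\log\log n)$ repetitions, the remaining demand has norm $O(\varsigma n)$. It can be routed along any spanning tree within capacities $c$ and cost $B$. Return the sum of all these flows. ∎

We next obtain a dual certificate from this primal routine.

**Lemma A.2.** *There is $\beta=2^{O(\log n/\sqrt{\log\log n})}$ with the following property. If $g$ cannot be routed with $|f|\le c$ and $\ell(f)\le B$, then in $n^{o(1)}$ rounds one can find $\psi$ with*
$$\langle g,\psi\rangle\ge B/\beta,\qquad\sum_ec_e\big(|\nabla_e\psi|-\ell_e\big)_+\le\beta B.$$

*Proof.* Let $K=\lceil\sqrt{\log\log n}\rceil$. Choose integers $2\le\Lambda\le n^{O(1/K)}$ and $1\le L=O(\log n)$ with
$$\Lambda^K\min_ec_e\ge\|g\|_1,\qquad 2^L\ge1+\frac{2LB}{\min_ec_e\ell_e}.$$
We maintain nondecreasing lengths $\ell'$, initially equal to $\ell$. Let $(H_j)$ be the statement that no flow routes $g$ with $|f|\le\Lambda^jc$ and $\ell'(f)\le B/\alpha^j$. By assumption, $(H_0)$ holds.

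In stage $j=1,\dots,K$, call Lemma A.1 with capacities $\Lambda^jc$, lengths $\ell'$ and budget $B/\alpha^j$. If it does not return a flow with the promised properties, then $(H_j)$ holds and the stage ends. Otherwise update
$$\ell'_e\leftarrow\ell'_e\Big(1+\frac{|f_e|}{\alpha\Lambda^jc_e}\Big)$$
for every edge, and repeat. We allow at most $\alpha\Lambda L$ updates per stage.

An update in stage $j$ increases $\sum_ec_e\ell'_e$ by at most $B/(\alpha\Lambda)^j$. Hence, at all times,
$$\sum_ec_e(\ell'_e-\ell_e)\le2LB,\tag{A.6}$$
and so $\ell'_e\le2^L\ell_e$.

Suppose that stage $j$ uses all of its updates. Since $1+t\ge2^t$ on $[0,1]$, the values $|f_e|$ from this stage sum to at most $L\alpha\Lambda^jc_e$. The average of the flows therefore routes $g$ within capacities $\Lambda^{j-1}c$. Its cost under the lengths at the start of the stage is at most $B/\alpha^{j-1}$. This contradicts $(H_{j-1})$. Thus every stage ends with $(H_j)$.

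A cheapest uncapacitated routing of $g$ is acyclic, so it carries at most $\|g\|_1$ on each edge. By $(H_K)$, its cost under $\ell'$ exceeds $B/\alpha^K$. Theorem 5.7 gives $\psi$ with $|\nabla_e\psi|\le\ell'_e$ and $\langle g,\psi\rangle\ge B/(2\alpha^K)$. By (A.6), any $\beta\ge\max(2\alpha^K,2L)$ works. The number of calls is at most $K\alpha\Lambda L=n^{o(1)}$. ∎

The last lemma says that the remainder of the energy after linearization is nearly symmetric. This is why undirected flows suffice.

**Lemma A.3.** *Let $F$ be admissible and $a\in\mathbb R$. For $t>0$, define $\mu(t)=tF(|a|+t)/(|a|+t)$. Then $\mu$ is increasing, $\mu(t)/t$ is moderate, and*
$$\eta^q\mu(t)\le\mu(\eta t)\le\eta^{1/q}\mu(t)\qquad(0<\eta\le1).$$
*Moreover, for some $C=2^{O(q)}$ and either sign,*
$$\frac{t\mu(t)}C\le\int_0^t|F(a\pm t')-F(a)|\,dt'\le Ct\mu(t).$$

*Proof.* The ratio $\mu(t)/t$ is an average of values of $F'$, so it is moderate. With $t_1=|a|+t$,
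$$\frac{t\mu'(t)}{\mu(t)}=\frac{|a|}{t_1}+\frac t{t_1}\cdot\frac{t_1F'(t_1)}{F(t_1)}\in[1/q,\,q].$$
This proves monotonicity and the scaling bounds.

Write $\asymp$ for equality up to a factor $2^{O(q)}$. Admissibility gives $F'(t')\asymp F(t')/t'$, and scaling the argument by a constant changes $F$ by a factor $2^{O(q)}$. We claim that $|F(a\pm t)-F(a)|\asymp\mu(t)$.

If $t\le|a|/2$, then $F'\asymp F(t_1)/t_1$ between $a$ and $a\pm t$, which proves the claim. If $t>|a|/2$, then $\mu(t)\asymp F(t)$, and the increment is at most $2F(3t)\asymp F(t)$. For the lower bound, at least half of the interval between $a$ and $a\pm t$ has absolute value in $[t/4,3t]$, and there $F'\asymp F(t)/t$.

Finally, the integrand is increasing. The integral therefore lies between $t/2$ times its value at $t/2$ and $t$ times its value at $t$. ∎

*Proof of* Theorem 5.5. Starting from $\phi=0$, we minimize the convex function
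$$\Psi(\phi)=\sum_e\int_0^{\nabla_e\phi+o_e}F_e(t)\,dt-\langle d,\phi\rangle.$$
Its negative gradient is $g=d-\operatorname{div}f$. The slopes of the $F_e$ are moderate and the graph is connected. Hence $\Psi$ is smooth and strongly convex modulo constant vectors, with moderate parameters. The gap $\Gamma=\Psi(\phi)-\min\Psi$ is therefore within a factor $n^{O(1)}$ of $\|g\|_1^2$.

It follows that $\Gamma$ is moderate until the tolerance is met. It suffices to decrease $\Gamma$ by an $n^{-o(1)}$ fraction in $n^{o(1)}$ rounds, since $n^{o(1)}$ repetitions then finish the proof.

Let $\mu_e$ be the function of Lemma A.3 for $F_e$ at $a=\nabla_e\phi+o_e$, with $\mu_e(0)=0$. Put $W(\psi)=\sum_e|\nabla_e\psi|\,\mu_e(|\nabla_e\psi|)$. The lemma gives
$$W(\psi)/C\le\Psi(\phi+\psi)-\Psi(\phi)+\langle g,\psi\rangle\le C\,W(\psi).\tag{A.7}$$
If $\phi+\psi^*$ is a minimizer, then $\langle g,\psi^*\rangle\ge\Gamma+W(\psi^*)/C$.

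Let $J$ be a sufficiently large integer of order $\log n$. Replace each edge $e$ by parallel copies indexed by the integers $j\in[-J,J]$, with lengths and capacities
$$\ell_{e,j}=2^j,\qquad c_{e,j}=\frac{\mu_e(2^j)}{C(2J+1)}.$$
Any flow $f'$ that routes $g$ within these capacities satisfies
$$\langle g,\psi^*\rangle\le\ell(f')+\sum_{e,j}c_{e,j}\big(|\nabla_e\psi^*|-2^j\big)_+\le\ell(f')+W(\psi^*)/C.$$
Its cost is thus at least $\Gamma$.

Let $B$ be the power of two in $[\Gamma/2,\Gamma)$. Lemma A.2 applies to the new graph and returns a vector $\psi$. We may assume that $\beta\ge2^{\sqrt{\log n}}$. To bound $W(\psi)$, divide the edges according to $t=|\nabla_e\psi|$.

- The edges with $t<2^{1-J}$ contribute at most $B$ in total, since $J$ is large.
- No edge has $t\ge2^{J+2}$. Its copy $j=0$ alone would violate the upper bound of Lemma A.2.
- Every other edge has a copy with $t/4<2^j\le t/2$. That copy contributes at least $t\mu_e(t)/(2\cdot4^qC(2J+1))$ to the sum in Lemma A.2.

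Therefore $W(\psi)\le B+2\cdot4^qC(2J+1)\beta B\le\beta^2B$.

Let $\eta=(2C\beta^3)^{-q}$. By (A.7) and the scaling bound of Lemma A.3,
$$\Psi(\phi+\eta\psi)-\Psi(\phi)\le-\frac{\eta B}\beta+C\eta^{1+1/q}\beta^2B=-\frac{\eta B}{2\beta}\le-\frac{\eta}{4\beta}\,\Gamma.$$
Our choice of $q$ gives $\beta/\eta=2^{O(\log n/(\log\log n)^{1/4})}=n^{o(1)}$.

The algorithm does not know $\Gamma$. It tries all $O(\log n)$ candidate values of $B$, abandons any run that exceeds its limits, and keeps the result with the smallest value of $\Psi$. ∎

### A.4. Proof of Theorem 5.8

Let $x,y,b,\gamma,\kappa$ belong to the last phase. Fix a prefix $U\neq V$ of the sorted order, possibly empty. Define
$$Y=\max_{v\notin U}y_v,\qquad\omega_v=\min\{1,(y_v/Y)^{\kappa/\gamma}\}.$$
For $t\in(0,1]$, the set $S_t=\{v:\omega_v\ge t\}$ is a prefix that strictly contains $U$.

For an edge with $y_u\ge y_v$, Theorem 4.1(1) gives
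$$x_{uv}\omega_u+x_{vu}\omega_v=\omega_v+x_{uv}(\omega_u-\omega_v)\le(1+\gamma/32)\,\omega_v.$$
Summing over the edges that are not inside $U$, we obtain
$$\int_0^1\big(|E(S_t)|-|E(U)|\big)\,dt=\sum_{\{u,v\}\in E\setminus E(U)}\min(\omega_u,\omega_v)\ge\frac{\sum_{v\notin U}\omega_vb_v}{1+\gamma/32}.$$
We also have $\int_0^1|S_t\setminus U|\,dt=\sum_{v\notin U}\omega_v\ge1$.

The vertices with $y_v<e^{-\gamma}Y$ have total weight at most $ne^{-\kappa}\le\gamma$. By Theorem 4.1(2), all other vertices have $b_v\ge e^{-2\gamma}Y$. Comparing the two integrals shows that some $S_t\setminus U$ has marginal density at least $(1-O(\gamma))Y$ over $U$. Theorem 4.1(2) also gives $Y\ge e^{-\gamma/4}\lambda_v$ for every $v\notin U$.

Now take $U=T_1\cup\dots\cup T_{j-1}$. The marginal density of $T_j$ is the slope of the hull segment that starts at $U$. This slope is the largest marginal density obtained by extending $U$ to a longer prefix. It is therefore at least $(1-O(\gamma))\lambda_v\ge(1-\epsilon)\lambda_v$ for every $v\notin U$.

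Sorting, prefix sums and a planar convex hull take $\operatorname{polylog}n$ rounds. ∎
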